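# A SHARP ERROR BOUND FOR THE CHOICE OF SMOOTHING IN FIRST KIND INTEGRAL EQUATIONS WITH NONNEGATIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative solution $f^0\in L^2$ of a Fredholm equation of the first kind is estimated, with $L^2$ smoothing, from finitely many data whose noise has a known bound. Butler, Reeds and Dawson chose the amount of smoothing by minimizing a substitute for the square error. We compare their rule with the choice that minimizes the true square error. If $R$ is the error left by that choice under the least favorable noise, the rule has square error at most $\|f^0\|R+4R^2$. This holds for all square integrable kernels, with no condition on the smoothness or support of $f^0$. No estimator satisfies such a bound for all kernels with a smaller first constant, or with the same first constant and a smaller second one. The order of the bound cannot be improved for any Laplace kernel with three or more distinct positive exponents.

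**1. Introduction.** A regularized solution of an integral equation is only as good as the amount of smoothing chosen for it. This paper gives (a) a bound on the true error of a standard rule for nonnegative solutions, in terms of the error at the best amount of smoothing, and (b) a proof that no method of estimation has a better bound of this form.

**1.1. Choosing the smoothing.** Let $k_1,\dots,k_N\in L^2(D)$ be known kernels, and put $(Kf)_i=\int_D k_if\,dx$. Let $C$ be the set of nonnegative functions in $L^2(D)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $|\cdot|$ and a dot for the Euclidean ones. The data are

$$g=Kf^0+\varepsilon,\qquad f^0\in C,\qquad |\varepsilon|\le\delta, \tag{1}$$

where $\delta>0$ is known. For $\alpha>0$, the estimate $f_\alpha(g)$ is the minimizer over $C$ of

$$|Kf-g|^2+\alpha\|f\|^2. \tag{2}$$

Ideally $\alpha$ would minimize $\mathrm{SE}(\alpha)=\|f_\alpha(g)-f^0\|^2$. The accuracy available to someone who knows $f^0$ when choosing $\alpha$ is measured, at noise level $\eta$, by

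$$R(f^0,\eta)=\sup_{|\xi|\le\eta}\,\inf_{\alpha>0}\|f_\alpha(Kf^0+\xi)-f^0\|,\qquad 
\bar R(f^0,\eta)=\inf_{\alpha>0}\,\sup_{|\xi|\le\eta}\|f_\alpha(Kf^0+\xi)-f^0\|. \tag{3}$$

In $R$ the choice may also depend on the noise, so $R\le\bar R$.

The unconstrained problem is well understood. The discrepancy principle of Phillips (1962) and Morozov (1966) makes the residual equal to $\delta$; its convergence rates are treated in Groetsch (1984). The rules of Gfrerer (1987) and of Tautenhahn and Hämarik (1999) do better for smooth solutions. Raus and Hämarik (2007) compared rules with the best parameter for each individual solution. They call a rule strongly quasi-optimal when, roughly, its error is at most a constant multiple of $R$. We take the benchmarks (3) from this line of work; see also Plato (2017).

**1.2. The effect of the constraint.** With the constraint, $f_\alpha$ is nonlinear in $g$ and spectral arguments no longer apply. Butler, Reeds and Dawson (1981), cited below as BRD, replaced $\mathrm{SE}(\alpha)-\|f^0\|^2$ by a computable function $H(\alpha)$. They derived $H$ under "domain containment", the assumption that $f_\alpha$ is positive wherever $f^0$ is. Their main result, Theorem 4, shows that $H$ is minimized by the discrepancy principle. Their evidence that this choice is also good for SE was empirical. The method has since been widely used in magnetic resonance (Venkataramanan, Song and Hürlimann (2002)).

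Later work gives convergence rates under source conditions or variational inequalities on $f^0$. See Neubauer (1988), Chavent and Kunisch (1994), Flemming and Hofmann (2011), Hofmann and Mathé (2012), and the review of Clason, Kaltenbacher and Resmerita (2018). Lepskiĭ's balancing principle comes within a constant of the minimum of an *upper bound* for the error, consisting of an increasing function of $\alpha$ plus a multiple of $\delta/\sqrt\alpha$ (Mathé (2006), Hofmann et al. (2020)). We know of no earlier result that determines how closely the true errors (3) can be approached under the constraint.

**1.3. Our approach.** We keep the rule of BRD and replace its optimality for $H$ by a statement about SE. Let $\hat f$ be the estimate it produces. Assuming only (1), we prove that for every $\tau\ge1$

$$\|\hat f-f^0\|^2\le(2\tau-1)\|f^0\|R+(2\tau+2)R^2,\qquad R=R(f^0,\delta/\tau). \tag{4}$$

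The main case is $\tau=1$. Larger $\tau$ allows a safety factor in the noise bound given to the rule. The proof constructs a single datum at which no amount of smoothing can be too accurate.

We then show that, over all kernels, no estimator has a smaller first constant in (4), or the same first constant and a smaller second one. For each Laplace kernel with at least three distinct positive exponents, no estimator improves the exponent of $R$ in the first term. Thus a relative error $\kappa$ at the best smoothing guarantees a relative error of order $\sqrt\kappa$ from the data, and in general no more. Finally, we show by example that the supremum over the noise in (3) cannot be replaced by a mean.

**2. The estimate and the rule.** The minimizer $f_\alpha=f_\alpha(g)$ is the unique element of $C$ satisfying

$$\alpha\langle f_\alpha,f-f_\alpha\rangle\ge(g-Kf_\alpha)\cdot K(f-f_\alpha)\qquad\text{for all }f\in C. \tag{5}$$

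Write $k=(k_1,\dots,k_N)$ and $t_+=\max(0,t)$. As in BRD, Theorem 2, condition (5) is equivalent to

$$f_\alpha=(k\cdot c)_+,\qquad Kf_\alpha+\alpha c=g. \tag{6}$$

We need two consequences of (5). If $g=Ku$ with $u\in C$, the choice $f=u$ gives

$$\langle f_\alpha(Ku),\,u-f_\alpha(Ku)\rangle\ge0. \tag{7}$$

Next, put $h=f_\alpha(g)-f_\alpha(g')$. Adding (5) for the two data gives $\alpha\|h\|^2\le(g-g')\cdot Kh-|Kh|^2$, and so

$$\|f_\alpha(g)-f_\alpha(g')\|\le\frac{|g-g'|}{2\sqrt\alpha}. \tag{8}$$

The rule of BRD, with $\delta$ in place of their $\sigma\sqrt N$, has three cases.

(i) If $|g|\le\delta$, then $\hat\alpha=\infty$ and $\hat f=0$.

(ii) If $\operatorname{dist}(g,KC)<\delta<|g|$, then $\hat\alpha$ is a root of $|Kf_\alpha-g|=\delta$, and $\hat f=f_{\hat\alpha}(g)$.

(iii) Otherwise $\hat\alpha=0$ and $\hat f=\lim_{\alpha\to0}f_\alpha(g)$.

The following description is classical (see Lorenz and Worliczek (2013)). We include a proof to cover case (iii).

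LEMMA 1. *Under* (1), *$\hat f$ exists and is the element of least norm in $F=\{f\in C:|Kf-g|\le\delta\}$. In case* (iii), *$K$ is constant on $F$.*

*Proof.* The set $F$ is closed and convex and contains $f^0$. Let $h$ be its element of least norm. In case (i), $h=0$.

In case (ii), some element of $C$ satisfies the constraint strictly. By the Lagrange multiplier theorem for convex problems (Luenberger (1969, §8.3)), there is $\lambda\ge0$ such that $h$ minimizes $\|f\|^2+\lambda|Kf-g|^2$ over $C$ and $\lambda(|Kh-g|-\delta)=0$. Since $h\ne0$, we have $\lambda>0$, so $1/\lambda$ is a root. At any root, the minimizing property of $f_\alpha$ shows that it has least norm in $F$.

In case (iii), $\operatorname{dist}(g,KC)=\delta$. Hence $K$ maps all of $F$ to the unique point of $\overline{KC}$ nearest to $g$. Comparing $f_\alpha$ with $h$ in (2) gives $\|f_\alpha\|\le\|h\|$ and $|Kf_\alpha-g|^2\le\delta^2+\alpha\|h\|^2$. Every weak cluster point of $f_\alpha$ as $\alpha\to0$ is therefore $h$, and the norm bound makes the convergence strong. ∎

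Since $f^0\in F$, the lemma implies

$$\langle\hat f,f^0-\hat f\rangle\ge0. \tag{9}$$

We can now see what minimizing $H$ says about the error. In the notation (6),

$$H(\alpha)=\|f_\alpha\|^2-2c\cdot g+2\delta|c|.$$

Because $f_\alpha\ge k\cdot c$ and $f^0\ge0$, we have $\langle f_\alpha,f^0\rangle\ge c\cdot Kf^0\ge c\cdot g-\delta|c|$. Thus $\mathrm{SE}(\alpha)\le\|f^0\|^2+H(\alpha)$, with or without domain containment. Also $c\cdot g=\|f_\alpha\|^2+\alpha|c|^2$, so $H(\hat\alpha)=-\|\hat f\|^2$ in case (ii). The resulting bound is $\mathrm{SE}(\hat\alpha)\le\|f^0\|^2-\|\hat f\|^2$, which is just (9). To compare $\hat\alpha$ with other choices, we need lower bounds on their errors as well.

**3. Comparison with the best amount of smoothing.**

**3.1. The approach.** Assume (1), fix $\tau\ge1$, and put

$$\Delta=f^0-\hat f,\qquad \ell=|K\Delta|\le2\delta.$$

We move from $f^0$ toward $\hat f$ as far as the noise level $\delta/\tau$ permits. Set $\theta=1$ if $\ell\le\delta/\tau$, and $\theta=\delta/(\tau\ell)$ otherwise. Define

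$$u=f^0-\theta\Delta\in C,\qquad g'=Ku,\qquad \nu=2\tau\theta. \tag{10}$$

Then $|g'-Kf^0|\le\delta/\tau$ and $\nu\ge1$. The next lemma restricts the position of every estimate computed from $g'$.

LEMMA 2. *Let $\alpha>0$, $w=f_\alpha(g')$ and $v=f^0-w$. Then either*

$$\langle w,v-\Delta\rangle\ge0, \tag{11}$$

*or all three of the following hold:*

$$\langle w,v-\theta\Delta\rangle\ge0,\qquad \langle w,\Delta\rangle>0,\qquad \langle\hat f,v\rangle\le\nu\langle\hat f,\Delta\rangle. \tag{12}$$

*Proof.* Since $v-\theta\Delta=u-w$, the first inequality of (12) is (7). Suppose that (11) fails. Subtraction gives $(1-\theta)\langle w,\Delta\rangle>0$. This proves the second inequality and shows that $\theta<1$, so that $\ell=2\delta/\nu>0$.

The third inequality is trivial in case (i). Case (iii) is excluded by Lemma 1, because $K\Delta\ne0$. In case (ii), let $r=g-K\hat f$, so that $|r|=\delta$. From $|r-K\Delta|=|\varepsilon|\le\delta$ we obtain $2r\cdot K\Delta\ge\ell^2$, that is,

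$$0<\delta\ell\le\nu\,r\cdot K\Delta. \tag{13}$$

Put $y=K(w-\hat f)$. Then $g'-Kw=(1-\theta)K\Delta-y$. Apply (5) to $w$ with $f=\hat f$. Since $\hat f-w=v-\Delta$ and (11) fails,

$$0>\alpha\langle w,\hat f-w\rangle\ge|y|^2-(1-\theta)K\Delta\cdot y.$$

Hence $y$ lies in the ball with center $\frac12(1-\theta)K\Delta$ and radius $\frac12(1-\theta)\ell$. By (13),

$$r\cdot y\ge\tfrac12(1-\theta)(r\cdot K\Delta-\delta\ell)\ge-(\nu-1)\,r\cdot K\Delta.$$

Now apply (5) to $\hat f$, first with $f=w$ and then with $f=f^0$:

$$\hat\alpha\langle\hat f,\Delta-v\rangle\ge r\cdot y\ge-(\nu-1)\,r\cdot K\Delta\ge-(\nu-1)\hat\alpha\langle\hat f,\Delta\rangle.$$

This is the third inequality of (12). ∎

**3.2. The explicit bound.** The kernels and the smoothing parameters no longer appear in (9), (11) or (12). These inequalities alone yield our main result.

THEOREM 1. *Let $k_1,\dots,k_N\in L^2(D)$, $f^0\in C$ and $|g-Kf^0|\le\delta$. For every $\tau\ge1$, with $R=R(f^0,\delta/\tau)$,*

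$$\|\hat f-f^0\|^2\le(2\tau-1)\|f^0\|R+(2\tau+2)R^2.$$

*In particular, $\|\hat f-f^0\|^2\le\|f^0\|R+4R^2$ with $R=R(f^0,\delta)$.*

*Proof.* Fix $\alpha>0$ and take $w,v$ as in Lemma 2. Put

$$m=2\tau-1\ge1,\qquad E=\|\Delta\|,\qquad\rho=\|v\|,\qquad S=\langle f^0,\Delta\rangle.$$

The infimum of $\rho$ over $\alpha$ is at most $R$. It therefore suffices to prove

$$E^2\le m\|f^0\|\rho+(m+3)\rho^2. \tag{14}$$

Suppose that (14) is false. Then $E>\rho$. By (9), $E^2\le S\le\|f^0\|E$, so $0<E\le\|f^0\|$. The inequalities (9), (11), (12) and (14) are homogeneous, so we may assume $\|f^0\|=1$.

First suppose that (11) holds. Substituting $w=f^0-v$ gives $\langle f^0+\Delta,v\rangle\ge S+\rho^2$. By the Schwarz inequality,

$$(S+\rho^2)^2\le\rho^2(1+2S+E^2).$$

Hence $E^4\le S^2\le\rho^2(1+E^2)$, or $E^2(E^2-\rho^2)\le\rho^2$. But both factors on the left exceed $\rho$ when (14) is false, a contradiction.

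Now suppose that (12) holds. Its first inequality, multiplied by $m+1=2\tau$, and its third inequality read

$$\langle(m+1)f^0+\nu\Delta,v\rangle\ge\nu S+(m+1)\rho^2,\qquad \langle f^0-\Delta,v\rangle\le\nu(S-E^2).$$

Subtract these, and use $(\nu-1)\langle\Delta,v\rangle\le(\nu-1)E^2$. We obtain

$$\langle mf^0+2\Delta,v\rangle\ge E^2+(m+1)\rho^2. \tag{15}$$

In particular, $E^2\le(m+2)\rho$.

Since $\theta\ge1/(m+1)$ and $\langle w,\Delta\rangle>0$, (12) also gives $\langle w,(m+1)v-\Delta\rangle\ge0$. That is,

$$\langle(m+1)f^0+\Delta,v\rangle\ge S+(m+1)\rho^2.$$

Apply the Schwarz inequality and square. The terms in $S\rho^2$ cancel, leaving

$$S^2\le\rho^2\big((m+1)^2+E^2\big)\le\rho^2\big((m+1)^2+(m+2)\rho\big)\le\rho^2(m+1+\rho)^2.$$

Thus

$$S-\rho^2\le(m+1)\rho. \tag{16}$$

Treating (15) in the same way gives

$$\big(E^2+(m+1)\rho^2\big)^2\le\rho^2(m^2+4mS+4E^2).$$

Subtract $4E^2\rho^2+4m\rho^4$ from both sides and use (16):

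$$\big(E^2+(m-1)\rho^2\big)^2\le\rho^2\big(m^2+4m(S-\rho^2)\big)\le\rho^2\big(m+2(m+1)\rho\big)^2.$$

Taking square roots gives (14), again a contradiction. ∎

The proofs of Lemmas 1 and 2 and Theorem 1 use only convexity. They apply unchanged to any bounded linear operator between real Hilbert spaces and any closed convex set $C$ containing $0$.

BRD considered noise vectors of one fixed length. For the nonnegative cone, Theorem 1 remains true with the supremum in $R$ restricted to $|\xi|=\delta/\tau$, provided $|Kf^0|\ge\delta/\tau$. If $\ell\ge\delta/\tau$, the datum (10) already lies on that sphere. If $\ell<\delta/\tau$, use instead $g'=\lambda K\hat f$, with $\lambda\in[0,1)$ chosen so that $|g'-Kf^0|=\delta/\tau$. Then (7) gives $\|w\|^2\le\lambda\langle w,\hat f\rangle\le\langle w,\hat f\rangle$, which is (11).

**4. Discussion and examples.** An *estimator* will mean any map $\Psi:\mathbb R^N\to L^2(D)$. It may depend on the kernels, on $\delta$ and on $\tau$, and need not have the form $f_\alpha(g)$. Our lower bounds use the familiar argument from optimal recovery that one estimate cannot be close to two distant functions compatible with the same data (Micchelli and Rivlin (1977)). The work lies in finding two such functions for which $\bar R$ is small.

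**4.1. The constants.** The next theorem uses the larger benchmark $\bar R$, and so applies to $R$ as well.

THEOREM 2. *Fix $\delta,\tau>0$ and $A,B\ge0$. Suppose that for every pair of continuous kernels on $[0,1]$ there is an estimator $\Psi$ such that*

$$\|\Psi(Kf^0+\varepsilon)-f^0\|^2\le A\|f^0\|\bar R+B\bar R^2,\qquad\bar R=\bar R(f^0,\delta/\tau), \tag{17}$$

*for all $f^0\in C$ and $|\varepsilon|=\delta$. Then $A\ge\max(1,2\tau-1)$. If $\tau\ge1$ and $A=2\tau-1$, then $B\ge2\tau+2$.*

Since $R(f^0,\eta)$ is nondecreasing in $\eta$, Theorem 1 gives $A=1$, $B=4$ when $\tau<1$. The single estimate $\hat f$ therefore attains the least possible $A$ for every $\tau>0$.

The examples come from problems in the plane. Let $q,p_1,\dots,p_J\in\mathbb R^2$ and

$$P=\{z\in\mathbb R^2:\ z_1,z_2\ge0,\ \ p_j\cdot z\ge b_j\ \ (1\le j\le J)\}.$$

Assume that some point of $P$ satisfies the last $J$ inequalities strictly. Let $z_\alpha(t)$ minimize $(q\cdot z-t)^2+\alpha|z|^2$ over $P$.

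Take continuous nonnegative functions $\phi_1,\dots,\phi_{J+2}$ on $[0,1]$ with unit norms and disjoint supports. Identify $z\in\mathbb R^2$ with $z_1\phi_1+z_2\phi_2$. For $L>0$, define $J+1$ kernels by

$$k_j=Lp_j-L^2\phi_{j+2}\quad(1\le j\le J),\qquad k_{J+1}=q.$$

For $z\in P$, put $z^L=z+L^{-1}\sum_j(p_j\cdot z-b_j)\phi_{j+2}$. Then $z^L\in C$, $z^L\to z$ as $L\to\infty$, and

$$Kz^L=(Lb_1,\dots,Lb_J,\ q\cdot z). \tag{18}$$

Appendix A proves the following.

LEMMA 3. *Fix $\alpha>0$ and $z\in P$. If $L\to\infty$ and $\xi^L\to\xi$ in $\mathbb R^{J+1}$, then $f_\alpha(Kz^L+\xi^L)\to z_\alpha(q\cdot z+\xi_{J+1})$.*

Since the ball $|\xi|\le\eta$ is compact, it follows that

$$\limsup_{L\to\infty}\bar R(z^L,\eta)\le R_P(z,\eta):=\inf_{\alpha>0}\ \sup_{|t-q\cdot z|\le\eta}|z_\alpha(t)-z|. \tag{19}$$

Square brackets will denote coordinates in the orthonormal basis $(1,1)/\sqrt2$, $(-1,1)/\sqrt2$.

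*Proof of Theorem* 2. Multiplying $K$ and $\delta$ by the same positive number leaves $\bar R$ unchanged. The hypothesis therefore holds for every $\delta>0$.

For small $s>0$, take $J=1$ and

$$q=[1,0],\qquad p=p_1=[1-s^2,\,-s\sqrt{1-s^2}\,],\qquad b_1=|p|^2=p\cdot q=1-s^2.$$

Then $P$ contains $p$ and the ray $\{tq:t\ge1\}$. Comparing $z_\alpha(t)$ with $p$ gives

$$|z_\alpha(t)-p|^2\le|z_\alpha(t)|^2-|p|^2\le(q\cdot p-t)^2/\alpha.$$

Letting $\alpha\to\infty$, we find

$$R_P(z,\eta)\le|z-p|\qquad\text{for all }z\in P,\ \eta>0. \tag{20}$$

For $t\ge1$, comparison with $tq$ gives $|z_\alpha(t)|\le t$ and $|q\cdot z_\alpha(t)-t|\le t\sqrt\alpha$. Hence

$$|z_\alpha(t)-tq|^2\le2t\big(t-q\cdot z_\alpha(t)\big)\le2t^2\sqrt\alpha\qquad(t\ge1). \tag{21}$$

First let $\tau\ge1$. Put $m=2\tau-1$ and

$$h=s^2/m,\qquad\delta=\tau h,\qquad z=[1+h,\ 2s^3/m^2].$$

For small $s$ we have $z\in P$, since $p\cdot(z-q)=h(1-s^2)-O(s^4)>0$. Also $q\cdot(z-p)=h+s^2=2\delta$. By (18), the midpoint of $Kz^L$ and $Kp^L$ is at distance $\delta$ from each.

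By (20), $R_P(p,h)=0$. In $R_P(z,h)$ the variable $t$ ranges over $1\le t\le1+2h$. Letting $\alpha\to0$ in (21) gives

$$R_P(z,h)\le\rho:=(h^2+4s^6/m^4)^{1/2}.$$

Apply (17) to $z^L$ and $p^L$ at the midpoint datum, and let $L\to\infty$. The triangle inequality and (19) yield

$$|z-p|^2\le A|z|\rho+B\rho^2.$$

Direct expansion gives, with errors $O(s^6)$,

$$|z-p|^2=s^2+\frac{2m+5}{m^2}s^4,\qquad m|z|\rho=s^2+\frac{m+2}{m^2}s^4,\qquad\rho^2=\frac{s^4}{m^2}.$$

Letting $s\to0$, we obtain $A\ge m$. If $A=m$, the terms in $s^4$ give $B\ge m+3=2\tau+2$.

Now let $\tau>0$ be arbitrary, and take $z=p+s^2q\in P$. Then $Kz^L=Kq^L$, and $R_P(z,\eta)\le s^2$ by (20). The estimate (8) holds for the planar problem with the same proof. Together with (21), at $\alpha=\eta$, it shows that $R_P(q,\eta)\to0$ as $\eta\to0$.

Apply (17) to $z^L$ and $q^L$ with the same noise vector. Let $L\to\infty$ and then $\delta\to0$. This gives

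$$s^2(1-s^2)=|z-q|^2\le A|z|s^2+Bs^4.$$

Letting $s\to0$ proves $A\ge1$. ∎

**4.2. The Laplace kernel.** The kernels of §4.1 were built for the purpose. The same order of error occurs for one fixed Laplace kernel, including the nine exponents used by BRD with any fixed positive weights.

THEOREM 3. *Let $D=[0,\infty)$, $N\ge3$ and $k_j(x)=\omega_je^{-\mu_jx}$, where $\omega_j>0$ and $0<\mu_1<\dots<\mu_N$. There are $\gamma,\kappa_0>0$, depending only on the kernels, with the following property. For all $\delta,\eta>0$, all $0<\kappa<\kappa_0$ and every estimator $\Psi$, there are a nonzero $f^0\in C$ and a vector $\varepsilon$ with $|\varepsilon|=\delta$ such that*

$$\bar R(f^0,\eta)\le\kappa\|f^0\|,\qquad\|\Psi(Kf^0+\varepsilon)-f^0\|\ge\gamma\sqrt\kappa\,\|f^0\|.$$

*Proof.* Appendix B constructs, for every sufficiently small $d>0$, a number $\alpha>0$ and functions $z,z'\in C$ with $Kz=Kz'=g$ and

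$$\|z-z'\|\ge c_1d,\qquad\|f_\alpha(g)-z\|\le c_2d^2,\qquad\|f_{2\alpha}(g)-z'\|\le c_2d^2. \tag{22}$$

The norms of $z$ and $z'$ lie between $n_0/2$ and $2n_0$. The positive constants $c_1,c_2,n_0$ depend only on the kernels.

For $T>0$ we have $f_\alpha(Tg)=Tf_\alpha(g)$. By (8), both $\bar R(Tz,\eta)$ and $\bar R(Tz',\eta)$ are at most $Tc_2d^2+\eta/(2\sqrt\alpha)$. For large $T$ this is at most $2Tc_2d^2$.

For any $\varepsilon$, the function $\Psi(Tg+\varepsilon)$ is at distance at least $Tc_1d/2$ from one of $Tz$ and $Tz'$. Call that one $f^0$. Then

$$\bar R(f^0,\eta)\le\frac{4c_2d^2}{n_0}\|f^0\|,\qquad\|\Psi(Kf^0+\varepsilon)-f^0\|\ge\frac{c_1d}{4n_0}\|f^0\|.$$

Choosing $d$ so that $\kappa=4c_2d^2/n_0$ completes the proof. ∎

Thus no estimator for nonnegative Laplace inversion has error at most a constant multiple of $\bar R$ for all $f^0\in C$. Since $T$ may be arbitrarily large, adding a term that depends only on the noise level does not help.

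**4.3. Random noise.** Suppose, as in BRD, that the $\varepsilon_i$ have mean zero and variance $\sigma^2$. Use the rule with $\delta=\tau\sigma\sqrt N$, $\tau>1$. Then (4) holds with $R=R(f^0,\sigma\sqrt N)$ whenever $|\varepsilon|\le\delta$. By Markov's inequality, this event has probability at least $1-\tau^{-2}$.

For independent Gaussian noise, the concentration inequality $\Pr(|\varepsilon|>\sigma\sqrt N+\sigma t)\le e^{-t^2/2}$, $t>0$, applies (Boucheron, Lugosi and Massart (2013, Theorem 5.6)). The probability is then at least $1-\exp(-N(\tau-1)^2/2)$.

One might prefer to compare the rule with the least *mean* square error. No bound that tends to zero with this benchmark can hold uniformly over the kernels.

THEOREM 4. *Let $N=4$, and let the $\varepsilon_i$ be independent Gaussian variables with mean zero and variance $\sigma^2>0$. For every $\kappa>0$ there are continuous kernels on $[0,1]$ with the following property. For every measurable estimator $\Psi$, some $f^0\in C$ with $1\le\|f^0\|\le3$ satisfies*

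$$\inf_{\alpha>0}\mathscr E\|f_\alpha(Kf^0+\varepsilon)-f^0\|^2\le\kappa,\qquad\mathscr E\|\Psi(Kf^0+\varepsilon)-f^0\|^2\ge\tfrac14.$$

*Proof.* Use the construction of §4.1 with $J=3$ and $q=[0,1]$. Let $P$ be the triangle with vertices $p=[1,0]$ and $[2,\pm h]$, where $0<h\le1$. Put $z=[2,0]$. Then $Kp^L=Kz^L$ and $\|p^L-z^L\|\ge1$. The mean square errors of $\Psi$ at these two functions add to at least $\frac12$, so one of them is at least $\frac14$.

Since $p$ is the point of least norm in $P$, we have $|z_\alpha(t)-p|^2\le t^2/\alpha$, as in §4.1. Hence $\mathscr E|z_\alpha(\varepsilon_4)-p|^2<\kappa$ for large $\alpha$.

For $z$, take $\alpha=h^2$. Half the gradient of the planar functional at $[2,h]$ is $[2h^2,\,h+h^3-t]$. If $t\ge4h$, it has nonnegative inner product with both edge directions $[-1,-h]$ and $[0,-1]$, so $z_\alpha(t)=[2,h]$. By symmetry, $z_\alpha(t)=[2,-h]$ for $t\le-4h$. All of $P$ is within distance $1$ of $z$. Therefore

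$$\mathscr E|z_\alpha(\varepsilon_4)-z|^2\le h^2+\Pr(|\varepsilon_4|<4h),$$

which is less than $\kappa$ for small $h$.

By (7) and (8), $\|f_\alpha(Kz^L+\varepsilon)\|\le\|z^L\|+|\varepsilon|/(2\sqrt\alpha)$ for every $\alpha$. Lemma 3 and dominated convergence now transfer both planar bounds to $p^L$ and $z^L$ for large $L$. ∎

**4.4. Relation to other rules.** Without constraints, the error $\|f_\alpha(Kf^0)-f^0\|$ for exact data is nondecreasing in $\alpha$. This is what allows a balancing rule to compete with the best parameter. Under nonnegativity the property can fail by an unbounded factor. For the function $z'$ of (22), the error is $O(d^2)$ at $2\alpha$ but at least of order $d$ at $\alpha$. An increasing upper bound cannot record such a dip, so Theorem 3 does not conflict with the results on balancing cited in §1.2.

The optimality proved here concerns bounds in terms of $\|f^0\|$ and (3) that hold for all nonnegative $f^0$. On a particular smoothness class, the error of $\hat f$ may be smaller than (4) indicates, and another rule may be better still. For a fixed Laplace kernel we have determined the exponent but not the best constant. For $\tau<1$ we have determined the first constant only.

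**Appendix A. Proof of Lemma 3.** Put $t_L=q\cdot z+\xi^L_{J+1}$ and $t=\lim t_L$. By (6) and the disjointness of the supports, the minimizer of (2) has the form $u+\sum_jy_j\phi_{j+2}$, where $u\in\mathbb R^2$ and $y\in\mathbb R^J$ have nonnegative entries. On such functions, (2) equals

$$\sum_{j=1}^J\big(L(p_j\cdot u-b_j-Ly_j)-\xi_j^L\big)^2+(q\cdot u-t_L)^2+\alpha\big(|u|^2+|y|^2\big). \tag{A1}$$

Suppose that $u\in P$ satisfies all $J$ inequalities strictly. For large $L$, the choice $y_j=(p_j\cdot u-b_j-\xi^L_j/L)/L$ is nonnegative. It makes the first sum vanish and tends to zero. Such $u$ are dense in $P$. Hence the upper limit of the minimum of (A1) is at most

$$V=\min_{u\in P}\big\{(q\cdot u-t)^2+\alpha|u|^2\big\}.$$

It follows that the minimizers $(u,y)$ of (A1) are bounded and satisfy $p_j\cdot u-b_j-Ly_j=O(1/L)$. Thus $y\to0$. Since $y_j\ge0$, every cluster point of $u$ lies in $P$. The planar functional is at most $V$ at such a point, so the point is $z_\alpha(t)$. ∎

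**Appendix B. Construction for the Laplace kernel.** We prove (22). The idea is to place a bump near a large value $x=X$, where doubling $\alpha$ moves the estimate by an amount of order $d$. The residual of either estimate can then be removed by a change of size only $O(d^2)$, part of it placed near $x=0$, where the kernels are much larger. All limits below are taken as $X\to\infty$, and all constants depend only on the kernels.

*Change of variables.* Put

$$d=e^{-(\mu_3-\mu_2)X},\qquad\lambda_j=e^{(\mu_j-\mu_3)X},\qquad\Lambda=\operatorname{diag}(\lambda_j).$$

Then $\lambda_1<\lambda_2=d\to0$, $\lambda_3=1$, and $\lambda_j\to\infty$ for $j\ge4$.

Regard functions on $D$ as functions of $y=x-X\ge-X$. Write $k_j(y)=\omega_je^{-\mu_jy}$ and $G_j=e^{\mu_jX}g_j$. The equation $Kf=g$ becomes $\int_{-X}^\infty kf\,dy=G$. By (6), with $c_j=e^{\mu_jX}a_j$, the function $w=(k(y)\cdot a)_+$ equals $f_\alpha(g)$ for $\alpha=\beta e^{-2\mu_3X}$ whenever

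$$\int_{-X}^\infty kw\,dy+\beta\Lambda^2a=G. \tag{B1}$$

*Fixed choices.* Let $a^0=(1/\omega_1,-1/\omega_2,0,\dots,0)$. The function $k\cdot a^0=e^{-\mu_1y}-e^{-\mu_2y}$ has the sign of $y$. Put

$$n_0=\|(k\cdot a^0)_+\|,\qquad M=\int_0^\infty kk^{\mathsf T}dy.$$

The matrix $M$ is positive definite. Let $\zeta>0$ be the Schur complement of its leading $2\times2$ block in its leading $3\times3$ block.

Let $U$ be the set of vectors $\big(\int_0^1k_j\varphi\,dx\big)_{j=3}^N$, where $\varphi$ is continuous and strictly positive on $[0,1]$. The kernels are linearly independent on $[0,1]$, so $U$ is an open cone in $\mathbb R^{N-2}$. Its vectors have positive entries. Fix $b=(b_3,\dots,b_N)\in U$ so small that

$$\sum_{j\ge3}\omega_jb_j<1-e^{-(\mu_2-\mu_1)}. \tag{B2}$$

Then fix $\beta$ so large that $U$ also contains

$$b'=\frac12\left(\frac{2\beta+2\zeta}{2\beta+\zeta}\,b_3,\ b_4,\ \dots,\ b_N\right).$$

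Since $b'_j\le b_j$, the vector $b'$ satisfies (B2) as well.

*Two coefficient vectors.* Let $\Gamma(a)=\int_{-1}^\infty k\,(k\cdot a)_+\,dy$. This is the gradient of the convex function $\psi(a)=\frac12\int_{-1}^\infty(k\cdot a)_+^2\,dy$. Define

$$a=a^0+d\,(0,0,b_3/\lambda_3,\dots,b_N/\lambda_N),\qquad G=\Gamma(a)+\beta\Lambda^2a.$$

Then $a\to a^0$ and $|\Lambda a|=O(d)$. Let $a'$ minimize the strictly convex, coercive function $\psi(a')+\beta|\Lambda a'|^2-G\cdot a'$, so that $\Gamma(a')+2\beta\Lambda^2a'=G$. With $h=a'-a$, we have

$$\bar Mh+2\beta\Lambda^2h=-\beta\Lambda^2a,\qquad\bar M=\int_0^1\!\!\int_{-1}^\infty kk^{\mathsf T}\,\mathbf 1\{k\cdot(a+th)>0\}\,dy\,dt. \tag{B3}$$

Taking the inner product with $h$ gives

$$|\Lambda h|\le\tfrac12|\Lambda a|=O(d),\qquad h\cdot\bar Mh\le\tfrac18\beta|\Lambda a|^2=O(d^2).$$

Choose $r_0>0$ so that $k\cdot\tilde a>0$ on $[1,2]$ whenever $|\tilde a-a^0|\le2r_0$. Let $c_0>0$ be the least eigenvalue of $\int_1^2kk^{\mathsf T}dy$. For large $X$, restricting the integral in (B3) to $1\le y\le2$ and $t|h|\le r_0$ gives

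$$h\cdot\bar Mh\ge c_0|h|\min(|h|,r_0).$$

Hence $h=O(d)$, and $\bar M\to M$ by dominated convergence. The bound on $\Lambda h$ also gives $h_j=o(d)$ for $j\ge4$.

The first three rows of (B3) now read

$$(Mh)_1=o(d),\qquad(Mh)_2=o(d),\qquad(Mh)_3+2\beta h_3=-\beta b_3d+o(d).$$

Eliminating $h_1$ and $h_2$, we find

$$h_3=-\frac{\beta b_3}{2\beta+\zeta}\,d+o(d). \tag{B4}$$

For $j\ge4$, row $j$ gives $\lambda_j^2(2a_j'-a_j)=O(d)$, so $\lambda_ja_j'/d\to b_j/2$. In summary,

$$a,a'\to a^0,\qquad(\lambda_ja_j/d)_{j\ge3}=b,\qquad(\lambda_ja'_j/d)_{j\ge3}\to b'. \tag{B5}$$

*Two estimates from the same data.* Let $\tilde a$ be either $a$ or $a'$. For $-X\le y\le-1$ and $j\ge3$, we have $e^{-(\mu_j-\mu_2)y}\le\lambda_j/d$. By (B5) and (B2), uniformly on this interval and for large $X$,

$$e^{\mu_2y}\,k(y)\cdot\tilde a\le e^{-(\mu_2-\mu_1)}-1+\sum_{j\ge3}\omega_jb_j+o(1)<0.$$

Thus $w=(k\cdot a)_+$ and $w'=(k\cdot a')_+$ vanish on $[-X,-1]$. They therefore satisfy (B1), with $\beta$ and $2\beta$ respectively. That is,

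$$w=f_\alpha(g),\qquad w'=f_{2\alpha}(g),\qquad\alpha=\beta e^{-2\mu_3X}.$$

Both norms tend to $n_0$. On $[1,2]$, both functions are bounded below by a positive constant and $w'-w=k\cdot h$. By (B4), for some $c_1>0$,

$$\|w-w'\|\ge\sqrt{c_0}\,|h_3|\ge2c_1d. \tag{B6}$$

*Removing the residuals.* Let $(\tilde w,\tilde a,\tilde\beta)$ be $(w,a,\beta)$ or $(w',a',2\beta)$. The residual to be removed is

$$G-\int k\tilde w\,dy=\tilde\beta\Lambda^2\tilde a.$$

By (B5), the vector $(\tilde\beta\lambda_j\tilde a_j/d)_{j\ge3}$ converges to a point of $U$. Take a positive continuous function representing that point, and add a combination of $k_3,\dots,k_N$ with coefficients $o(1)$. For large $X$, this gives uniformly bounded positive functions $\varphi_X$ on $[0,1]$ with

$$\int_0^1k_j\varphi_X\,dx=\tilde\beta\lambda_j\tilde a_j/d\qquad(j\ge3).$$

Put $v_1(y)=d\,e^{-\mu_3X}\varphi_X(y+X)$ on $[-X,1-X]$, and $v_1=0$ elsewhere. Then $v_1\ge0$, and $\|v_1\|=O(d^2)$ because $e^{-\mu_3X}\le d$. Moreover,

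$$\int k_jv_1\,dy=d\lambda_j\int_0^1k_j\varphi_X\,dx.$$

For $j\ge3$, this equals the $j$th component of the residual. For $j=1,2$, it and the residual are both $O(d^2)$.

The Gram matrix of the kernels on $[1,2]$ is invertible. There is therefore a combination $v_2$ of the kernels, restricted to $1\le y\le2$, with $\sup|v_2|=O(d^2)$ and

$$\int k\,(v_1+v_2)\,dy=\tilde\beta\Lambda^2\tilde a.$$

Since $\tilde w$ is bounded away from zero on $[1,2]$, the function $\tilde w+v_1+v_2$ is nonnegative for large $X$. It solves $Kf=g$ and lies within $O(d^2)$ of $\tilde w$. Call the two functions so obtained $z$ and $z'$. Their norms tend to $n_0$, and (B6) gives (22). As $X$ runs through all large values, $d$ runs through all small positive values. ∎
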